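\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}

\def\Om{\Omega}
\def\om{\omega}
\def\Oc{\mathcal{O}}
\def\R{\mathbb{R}}
\def\yv{\mathbf{y}}
\def\xv{\mathbf{x}}
\def\uv{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\ev{\mathbf{e}}
\def\av{\mathbf{a}}
\def\bv{\mathbf{b}}
\def\hv{\mathbf{h}}
\def\Fv{\mathbf{F}}
\def\Gv{\mathbf{G}}
\def\Lv{\mathbf{L}}
\def\Kv{\mathbf{K}}
\def\Hv{\mathbf{H}}
\def\Vv{\mathbf{V}}
\def\ph{\boldsymbol{\varphi}}
\def\Xc{\mathcal{X}}
\def\Yc{\mathcal{Y}}
\def\Ac{\mathcal{A}}
\def\Nc{\mathcal{N}}
\def\Bc{\mathcal{B}}
\def\Kc{\mathcal{K}}
\def\Pb{\mathbb{P}}

\title[One control for Boussinesq-like systems in a ball]
{On the minimal number of controls for some systems of the Boussinesq kind in a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

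\begin{abstract}
We consider a viscous fluid near rest in a three-dimensional ball, coupled to a temperature $\theta$ and a concentration $c$ through a buoyancy force $\Fv(\theta,c)$ whose first derivatives at the origin span a plane $\Pi$. Two scalar controls, acting on $\theta$ and $c$, give small-time local null controllability with controls that are small in $L^\infty$. We ask whether the control on $\theta$ is enough. If $\partial_\theta^2\Fv(0)\notin\Pi$, it is not, for any reaction terms and any control set compactly contained in the ball. If $\partial_\theta^2\Fv(0)\in\Pi$ and two nondegeneracy conditions hold, the answer depends on the position of the control set. One control is enough if this set meets $\Pi$, with a cost of optimal H\"older exponent $1/2$, and it is not enough if its closure lies strictly on one side of $\Pi$. For such one-sided sets and any prescribed time, we also give an explicit system with arbitrarily small states that no $L^2$ control, however large, drives to rest.
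\end{abstract}

\maketitle

\section{Introduction}

Let $\Om$ be the unit ball of $\R^3$, let $\Oc\subset\Om$ be a non-empty open set and let $T>0$. We write $Q=\Om\times(0,T)$ and $\Sigma=\partial\Om\times(0,T)$. The symbol $\|\cdot\|$ is the norm of $L^2(\Om)$, and $C$ is a positive constant that may change from line to line.

The subject of this paper is the following system, in which the only control is the scalar function $w$:
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\yv_t-\Delta\yv+(\yv\cdot\nabla)\yv+\nabla p=\Fv(\theta,c),\quad \nabla\cdot\yv=0 &\text{in } Q,\\[2pt]
\theta_t-\Delta\theta+\yv\cdot\nabla\theta=f_1(\theta,c)+w1_\Oc &\text{in } Q,\\[2pt]
c_t-\Delta c+\yv\cdot\nabla c=f_2(\theta,c) &\text{in } Q,\\[2pt]
\yv=\mathbf 0,\quad \theta=c=0 &\text{on } \Sigma,\\[2pt]
(\yv,\theta,c)(\cdot,0)=X_0 &\text{in } \Om.
\end{array}
\right.
\end{equation}
Here, $\yv$, $p$ and $\theta$ are the velocity, pressure and temperature of a fluid, and $c$ is the concentration of a solute. The buoyancy $\Fv$ and the reactions $f_i$ will always satisfy
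\begin{equation}\label{hyp}
\begin{array}{l}
\Fv,\ f_1,\ f_2\text{ are of class }C^3,\text{ vanish at the origin}\\
\text{and have bounded derivatives of orders }1,2,3.
\end{array}
\end{equation}
Their Taylor coefficients at the origin are denoted by
\[
\Gv=\partial_\theta\Fv,\quad \Lv=\partial_c\Fv,\quad \Kv=\partial_\theta^2\Fv,\qquad
g_i=\partial_\theta f_i,\quad l_i=\partial_cf_i,\quad k_i=\partial_\theta^2f_i .
\]
We assume that
\begin{equation}\label{rank}
\Gv\text{ and }\Lv\text{ are linearly independent}
\end{equation}
and we call $\Pi$ the plane that they span. It passes through the centre of $\Om$.

Fern\'andez-Cara and Souza \cite{FCS} studied these equations in general domains, with additional controls. They obtained local exact controllability to trajectories with three scalar controls, under the analogue of \eqref{rank}. When $\Fv=\theta\ev_3+c\hv$, $f_1=f_2=0$ and $\Oc$ touches the boundary suitably, they needed only two, acting on $\theta$ and $c$. At the rest state, the condition on $\Oc$ can be dropped \cite[Section 6.4]{FCS}. They also asked whether fewer controls can be used, in dimension two and for systems with more solutes \cite[Sections 6.1 and 6.3]{FCS}.

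Our goal is to see whether, in dimension three, two controls can be replaced by one. If $f_2\equiv0$ this is plainly impossible, since a positive concentration stays positive. The question is of interest when $g_2\neq0$. Then $w$ acts on $c$ through the reaction, and it reaches the fluid along both $\Gv$ and $\Lv$.

Let us set
\[
\Vv=\{\vv\in H^1_0(\Om)^3:\nabla\cdot\vv=0\},\qquad \Xc=\Vv\times H^1_0(\Om)\times H^1_0(\Om).
\]
By a solution we mean a strong solution, that is, one for which $X=(\yv,\theta,c)$ belongs to
\[
\Yc=C^0([0,T];\Xc)\cap L^2(0,T;H^2(\Om)^5)\cap H^1(0,T;L^2(\Om)^5).
\]
We say that \eqref{sys} is \emph{small-time locally null controllable} (STLNC) if, for all $T,\varepsilon>0$, every sufficiently small $X_0\in\Xc$ can be driven to $X(T)=0$ by a control with $\|w\|_{L^\infty}\le\varepsilon$.

We say that \eqref{sys} \emph{has a drift} if there exist a smooth $\ph_0\in\Vv$ and $T_0,\varepsilon_0,\delta_0>0$ such that, for $T\le T_0$, $0<\delta\le\delta_0$ and any $w\in L^2(\Oc\times(0,T))$, a solution with $X_0=(\delta\ph_0,0,0)$ satisfies
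\begin{equation}\label{drift}
\|\theta\|_{L^\infty(Q)}\le\varepsilon_0\quad\Longrightarrow\quad\|(\yv,c)(\cdot,T)\|\ge\varepsilon_0\delta .
\end{equation}
For these data, the maximum principle and Gronwall's lemma give $\|\theta\|_{L^\infty}\le C\|w\|_{L^\infty}$. Hence a system with a drift is not STLNC.

The first result concerns the generic case $\det(\Gv,\Lv,\Kv)\ne0$. The control set may fill almost all of $\Om$.

\begin{theorem}\label{T1}
Assume \eqref{hyp}, \eqref{rank}, $\Kv\notin\Pi$ and $\overline\Oc\subset\Om$. Then \eqref{sys} has a drift, whatever $f_1$ and $f_2$ are.
\end{theorem}

In Section \ref{S61} we deduce that, if the surface parametrized by $\Fv$ has positive Gauss curvature at the origin and $\overline\Oc\subset\Om$, the minimal number of scalar controls on $(\theta,c)$ is exactly two.

The second result concerns the case $\Kv\in\Pi$, which includes all linear $\Fv$. The nondegeneracy conditions are
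\begin{equation}\label{nondeg}
g_2\ne0\ \text{ and }\ \av\times\bv\neq\mathbf 0,\qquad\text{where}\quad \av=g_2\Lv-l_2\Gv,\quad \bv=\Kv-\frac{k_2}{g_2}\Gv .
\end{equation}

\begin{theorem}\label{T2}
Assume \eqref{hyp}, \eqref{rank}, \eqref{nondeg} and $\Kv\in\Pi$.
\begin{enumerate}
\item[(a)] If $\overline\Oc$ lies in one of the two open half-spaces bounded by $\Pi$, then \eqref{sys} has a drift.
\item[(b)] If $\Oc\cap\Pi\ne\emptyset$, then \eqref{sys} is STLNC. More precisely, there exists $C$ such that, for $0<T\le1$ and $\|X_0\|_\Xc\le e^{-C/T}$, some control with
\[
\|w\|_{L^\infty}\le e^{C/T}\|X_0\|_\Xc^{1/2}
\]
gives $X(T)=0$. The exponent $1/2$ cannot be increased, even if $w$ is measured in $L^2$.
\end{enumerate}
\end{theorem}

For connected $\Oc$, the only position left undecided is that in which $\overline\Oc$ touches $\Pi$ and $\Oc$ does not.

Consider for instance the buoyancy $\Fv=\theta\ev_3+c\hv$ of \cite{FCS}. Then \eqref{nondeg} reads $g_2k_2\neq0$. Let $\Oc$ be the intersection of $\Om$ with a small ball centred at $\xv^0\in\partial\Om$. The transversality condition $h_1n_2(\xv^0)-h_2n_1(\xv^0)\ne0$ of \cite[Theorem 1.3]{FCS} means that $\xv^0\notin\Pi$. Thus one control is enough precisely when that condition \emph{fails}.

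A drift only involves short times and small temperatures. In the third result, the time is prescribed and there is no restriction on the size of the control. We set $q(s)=\log\cosh s$ and
\begin{equation}\label{example}
\Fv=\eta\,(\tanh\theta\ \ev_3+\tanh c\ \ev_1),\qquad f_1=-M\theta,\qquad f_2=\tanh\theta+q(\theta).
\end{equation}
For $\eta>0$, these functions satisfy the assumptions of Theorem \ref{T2} with $\Pi=\{x_2=0\}$. So the system is STLNC from any open set that meets this plane.

\begin{theorem}\label{T3}
Let $T>0$ be given and assume that $\overline\Oc\subset\{x_2>0\}$. Take \eqref{example} with $\eta>0$ small enough and $M$ large enough, depending on $T$ and $\Oc$. Then there exist a smooth $\ph_0\in\Vv$ and $\varepsilon_0,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every $w\in L^2(\Oc\times(0,T))$, a solution with $X_0=(\delta\ph_0,0,0)$ satisfies
\[
\|(\yv,c)(\cdot,T)\|\ge\varepsilon_0\delta.
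\]
\end{theorem}

Let us place these results among earlier ones. For the usual three-dimensional Boussinesq system, two scalar controls give local null controllability from any open set; see Carre\~no \cite{Ca} and, for the cost $e^{C/T}$, Hern\'andez-Santamar\'{\i}a \cite{HS}. Lions and Zuazua \cite{LZ} showed that one component of the force may fail to control the Stokes system in a rotationally symmetric domain. Several later works show that the nonlinearity can repair such a linear defect. Coron and Lissy \cite{CL} proved local null controllability of the Navier--Stokes system with one component. A global result is now known; see \cite[Theorem 1.5]{HLZZ}, where it is credited to Liao, L\"u, Wang and Zhang. Roy and Takahashi \cite{RT} control a liquid crystal flow with one scalar control through a quadratic coupling. Theorems \ref{T1}--\ref{T3} show that \eqref{sys} behaves differently: an arbitrarily small curvature of $\Fv$ or $f_2$ can prevail over convection.

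Quadratic drifts are known for parabolic equations whose control depends only on time \cite{Ma18,BM}. They also appear, through the maximum principle, for purely quadratic couplings; see \cite{CGR}. We use the same general mechanism, but here $w$ is an arbitrary function of $(\xv,t)$ and the linear couplings are present. We are not aware of an earlier obstruction of this kind for \eqref{sys}, or of a condition like the one in Theorem \ref{T2}.

The paper is arranged as follows. Section \ref{S2} contains a criterion for drift. Theorem \ref{T1} is proved in Section \ref{S3}, by constructing an unobservable adjoint state whose velocity is almost constant on $\Oc$. Theorem \ref{T2} is proved in Section \ref{S4}. Its positive part uses the Lebeau--Robbiano strategy \cite{LR,CSL}, analyticity as in \cite{AE}, the elimination of the pressure in \cite{CG}, a power series expansion \cite{CC}, localized Stokes waves like those in \cite[Section 3.1]{HLZZ} and a time iteration (see \cite{Ma26}). The step specific to our problem is that one control steers all the low-frequency Stokes modes that are symmetric with respect to $\Pi$. Theorem \ref{T3} is proved in Section \ref{S5}. Section \ref{S6} contains complements, among them a lower bound for any number of solutes, and some questions. An estimate for eigenfunctions is left to an Appendix.

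\section{A preliminary result}\label{S2}

In view of Section \ref{S62}, we allow here $c$ and $f_2$ to take values in $\R^m$. We also replace $\Delta\theta$ and $\Delta c$ in \eqref{sys} by $d_0\Delta\theta$ and $D\Delta c$, where $d_0>0$ and $D$ is a positive diagonal matrix. Then $\Lv$ is a $3\times m$ matrix, $l_2$ is an $m\times m$ matrix and $g_2,k_2\in\R^m$. Assumption \eqref{rank} is not needed in this section.

An \emph{invisible state} is a solution $(\ph,\pi,\zeta)$, smooth in $\overline\Om\times[0,T_1]$, to
\begin{equation}\label{adj}
\left\{
\begin{array}{l}
-\ph_t-\Delta\ph+\nabla\pi=\mathbf 0,\qquad\nabla\cdot\ph=0,\\[2pt]
-\zeta_t-D\Delta\zeta=\Lv^{T}\ph+l_2^{T}\zeta,\\[2pt]
\Gv\cdot\ph+g_2\cdot\zeta=0,\\[2pt]
\ph=\mathbf 0,\quad\zeta=0\quad\text{on }\partial\Om .
\end{array}
\right.
\end{equation}
In other words, it solves the adjoint of the linearized system and its temperature component is identically zero.

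Given an invisible state and a solution to \eqref{sys}, we put
\[
I(t)=\int_\Om(\yv\cdot\ph+c\cdot\zeta)\,d\xv .
\]
Integrating by parts and using \eqref{adj}, we get an identity in which $w$ does not appear:
\begin{equation}\label{ident}
\begin{split}
I'(t)={}&\int_\Om\bigl[\ph\cdot(\Fv-\Gv\theta-\Lv c)+\zeta\cdot(f_2-g_2\theta-l_2c)\bigr]\\
&+\int_\Om\bigl[\yv\cdot(\yv\cdot\nabla)\ph+c\cdot(\yv\cdot\nabla)\zeta\bigr].
\end{split}
\end{equation}

We will use two weights. The first one is $\om(\xv)=1-|\xv|^2$. By Hardy's inequality,
\begin{equation}\label{hardy}
\int_\Om|u||v|\le C\Bigl(\int_\Om\om u^2\Bigr)^{1/2}\|\nabla v\|\qquad\forall u\in L^2(\Om),\ v\in H^1_0(\Om).
\end{equation}
Let $U$ be a relatively open neighbourhood of $\overline\Oc$ in $\overline\Om$. Choose $\chi\in C^\infty(\overline\Om;[0,1])$ with $\chi=0$ in $\Oc$, $\chi=1$ outside $U$ and $\xv\cdot\nabla\chi=0$ near $\partial\Om$. To obtain it, compose an ordinary cut-off function with a smooth map, close to the identity, that projects a thin boundary layer radially onto $\partial\Om$. The second weight is $\rho=\chi\om$. We have
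\begin{equation}\label{weights}
\Delta\om=-6,\quad|\nabla\om|\le2,\qquad\Delta\rho\le-6\chi+C\om,\quad|\nabla\rho|\le2\chi+C\om .
\end{equation}

\begin{proposition}\label{P1}
Assume \eqref{hyp}. Suppose that there exist $\kappa>0$, a set $U$ as above and an invisible state with $\ph(\cdot,0)\not\equiv\mathbf 0$ such that
\[
\beta:=\Kv\cdot\ph+k_2\cdot\zeta\ \ge\ \kappa\,\om\quad\text{in }U\times[0,T_1].
\]
Then the system has a drift, with $\ph_0=\ph(\cdot,0)$.
\end{proposition}

\begin{proof}
Consider a solution with $X_0=(\delta\ph_0,0,0)$, $T\le\min(1,T_1)$ and $|\theta|\le\varepsilon_0\le1$. Set
\[
J=\iint_Q\om\,\theta^2 .
\]
The constants below do not depend on $T$, $\delta$, $\varepsilon_0$ or $w$.

$\bullet$ We multiply the equations for $\yv$ and $c$ by $\yv$ and $c$. Since $|\Fv|+|f_2|\le C(|\theta|+|c|)$, inequality \eqref{hardy} and Gronwall's lemma give
\begin{equation}\label{en1}
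\sup_{[0,T]}\bigl(\|\yv\|^2+\|c\|^2\bigr)+\int_0^T\|\nabla\yv\|^2\le C(\delta^2+J).
\end{equation}

$\bullet$ We multiply the equation for $\theta$ by $2\rho\theta$. The control disappears, because $\rho=0$ in $\Oc$. By \eqref{weights} and the bound $|\theta|\le1$,
\[
\frac d{dt}\int_\Om\rho\theta^2\le\int_\Om(d_0\Delta\rho+\yv\cdot\nabla\rho)\theta^2+2\int_\Om\rho\theta f_1
\le C\int_\Om\bigl(\om\theta^2+|\theta||\yv|+|c|^2\bigr).
\]
Using \eqref{hardy} and \eqref{en1}, we obtain
\begin{equation}\label{en2}
\sup_{[0,T]}\int_\Om\rho\theta^2\le C(\delta^2+J).
\end{equation}

$\bullet$ We have $|\ph|+|\zeta|\le C\om$, and $\rho=\om$ outside $U$. Hence $\beta\ge\kappa\om-C\rho$ in all of $Q$. By Taylor's formula, the first integrand in \eqref{ident} is at least
\[
\tfrac12\beta\theta^2-C\om\bigl(|\theta|^3+|\theta||c|+|c|^2\bigr).
\]
The second one is at least $-C(|\yv|^2+|c|^2)$. We integrate in time and use \eqref{en1} and \eqref{en2}:
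\[
I(T)\ge\delta\|\ph_0\|^2+\Bigl(\frac\kappa2-C\varepsilon_0\Bigr)J-C\sqrt T\,(\delta^2+J).
\]
For small $\varepsilon_0$, $T$ and $\delta$, this yields $I(T)\ge\frac12\delta\|\ph_0\|^2$. Since $I(T)\le C\|(\yv,c)(\cdot,T)\|$, we get \eqref{drift} after decreasing $\varepsilon_0$.
\end{proof}

The simplest invisible states come from a classical Stokes eigenfunction of the ball (see, for instance, \cite[Section 2]{FCMS}). Let $\lambda$ be the first Dirichlet eigenvalue of the unit ball of $\R^5$ and let $j(r)>0$ be the associated radial eigenfunction. Then $j''+4j'/r=-\lambda j$ and $C^{-1}\om\le j(|\xv|)\le C\om$. For any $\av\in\R^3$, the field
\begin{equation}\label{swirl}
\ph(\xv,t)=\pm e^{\lambda t}j(|\xv|)\,\av\times\xv
\end{equation}
is divergence-free, vanishes on $\partial\Om$ and satisfies $\ph_t=-\Delta\ph=\lambda\ph$ and $\av\cdot\ph=0$.

\section{Proof of Theorem \ref{T1}}\label{S3}

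The fields \eqref{swirl} are odd in $\xv$, so they cannot serve for a general $\Oc$. We will construct another invisible state, whose pressure is not constant.

Put $\av=g_2\Lv-l_2\Gv$ if $g_2\ne0$, and $\av=\Gv$ if $g_2=0$. This is a non-zero vector of $\Pi$. After a rotation, we may assume that
\begin{equation}\label{coord}
\Pi=\{x_2=0\},\qquad\av=|\av|\,\ev_3 .
\end{equation}
Fix $r_0<1$ such that $\overline\Oc\subset U:=\{|\xv|<r_0\}$. Fix also $h_1\in C_c^\infty(r_0,1)$ with $\int_0^1rh_1(r)\,dr=-1$. Let $h(r,t)$, $t\le1$, be the radial solution to the backward heat equation in the unit ball of $\R^7$ with these final data:
\[
h_t+h_{rr}+\frac6rh_r=0,\qquad h(1,t)=0,\qquad h(r,1)=h_1(r).
\]
We set
\[
\Phi(r,t)=-\int_r^1s\,h(s,t)\,ds .
\]
Both $h$ and $\Phi$ are smooth and even in $r$. With $r=|\xv|$, we define
\[
\ph=\ev_3\times\nabla(x_1\Phi)=\bigl(-x_1x_2h,\ \Phi+x_1^2h,\ 0\bigr).
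\]
This field is smooth and divergence-free. It vanishes on $\partial\Om$ and satisfies $\av\cdot\ph=0$. Moreover,
\[
(\partial_t+\Delta)(x_1\Phi)=x_1\gamma,\qquad\text{where}\quad\gamma=\Phi_t+rh_r+5h .
\]
Since $\gamma_r=rh_t+rh_{rr}+6h_r=0$, the function $\gamma$ depends only on $t$. Consequently,
\[
\ph_t+\Delta\ph=\gamma(t)\,\ev_2=\nabla\pi,\qquad\text{with}\quad\pi=\gamma(t)x_2 .
\]
The pressure gradient is orthogonal to $\Pi$. Therefore $\Gv\cdot\ph$ and $\Lv\cdot\ph$ are annihilated by $\partial_t+\Delta$.

We now define $\zeta$.

$\bullet$ If $g_2\neq0$, we take $\zeta=-\Gv\cdot\ph/g_2$. Then $\zeta_t+\Delta\zeta=0$ and $\Lv\cdot\ph+l_2\zeta=\av\cdot\ph/g_2=0$.

$\bullet$ If $g_2=0$, then $\Gv\cdot\ph=0$. We take $\zeta=s(t)\,\Lv\cdot\ph$, where $-s'=1+l_2s$ and $s(1)=0$.

In both cases, \eqref{adj} holds. At $t=1$, we have $\ph=\ev_2$ and $\zeta=0$ in $\overline U$, so that $\beta=\Kv\cdot\ev_2\ne0$ there. We change the sign of $(\ph,\pi,\zeta)$ if this number is negative. By continuity, there exist $\kappa,T_1>0$ such that $\beta\ge\kappa$ and $\ph\ne\mathbf 0$ in $U\times[1-T_1,1]$. After a translation in time, Proposition \ref{P1} applies. This proves Theorem \ref{T1}.

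\section{Proof of Theorem \ref{T2}}\label{S4}

We begin with the negative assertions. Take $\ph$ as in \eqref{swirl}, with the vector $\av$ of \eqref{nondeg}, and set $\pi=0$ and $\zeta=-\Gv\cdot\ph/g_2$. As in Section \ref{S3}, this is an invisible state. Now,
\[
\beta=\bv\cdot\ph=\pm e^{\lambda t}j(|\xv|)\,(\bv\times\av)\cdot\xv .
\]
The vectors $\av$ and $\bv$ form a basis of $\Pi$, so $\bv\times\av$ is a non-zero normal to $\Pi$. Under the assumption in (a), a suitable choice of the sign gives $\beta\ge\kappa\om$ near $\overline\Oc$. Thus (a) follows from Proposition \ref{P1}.

For the same invisible state, any $\Oc$ and $X_0=(\delta\ph(\cdot,0),0,0)$, identity \eqref{ident} and the usual energy estimate give
\[
|I(T)-I(0)|\le C\iint_Q|X|^2\le C\bigl(\delta^2+\|w\|^2_{L^2}\bigr).
\]
If $X(T)=0$ and $\delta$ is small, it follows that $\|w\|_{L^2}\ge C^{-1}\delta^{1/2}$. This is the last assertion in (b).

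In the remainder of the section, $\Oc\cap\Pi\ne\emptyset$. The idea is that a rapidly oscillating temperature acts, through its square, as a second control which has to be non-negative. To remove the sign constraint, we add to this control a large function that is even with respect to $\Pi$, and we cancel its effect with the first control.

We use the coordinates \eqref{coord}. Then $G_2=b_2=0$, $G_1\neq0$ and $b_1\ne0$. A vector field is called \emph{symmetric} if its first and third components are even in $x_2$ and its second component is odd in $x_2$. The Stokes evolution preserves this property.

Let $B\subset\subset\Oc$ be a ball centred on $\Pi$. We fix $\xi_0,\xi_1\in C_c^\infty(B\times(0,1))$, even in $x_2$, with $\xi_0=1$ in some non-empty open set and $\xi_1=1$ on the support of $\xi_0$. For $R\ge1$, we write $\xi_i^R(\xv,t)=\xi_i(\xv,Rt)$. From now on, constants do not depend on $R$.

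Let $A$ be the Stokes operator and $\Pb$ the Leray projector. We denote by $\Hv_R$ the span of the eigenfunctions of $A$ with eigenvalues at most $R^2$, and by $\Pb_R$ the orthogonal projector onto $\Hv_R$. The analogous space for the Dirichlet Laplacian is $S_R$. The following lemma is proved in the Appendix.

\begin{lemma}\label{Lext}
Every $v$ in $S_R$ or $\Hv_R$ extends to an entire function in $\mathbb C^3$, and $|v(\mathbf z)|\le e^{CR}\|v\|$ for $|\mathbf z|\le3$.
\end{lemma}

We also need two known facts. The first is the propagation of smallness for holomorphic functions, a standard consequence of the two-constants theorem and Cauchy's estimates (see also \cite{Ve,AE}). Let $\mathcal D\subset\mathbb C^n$ be open and connected, let $V\subset\mathcal D\cap\R^n$ be a non-empty open subset of $\R^n$, let $\Gamma\subset\mathcal D$ be compact and let $k\geq0$ be an integer. There exist $C$ and $\alpha\in(0,1)$ such that
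\begin{equation}\label{prop}
\|g\|_{C^k(\Gamma)}\le C\,\|g\|_{L^\infty(\mathcal D)}^{1-\alpha}\|g\|_{L^2(V)}^{\alpha}
\end{equation}
for all bounded holomorphic functions $g$ in $\mathcal D$.

The second is the observability of the heat equation \cite{FCZ}, to which a source term is added by Duhamel's formula. Let $\Om'=\{|\xv|<2\}$ and $0<\tau\le1$. For $v\in L^2(0,\tau;H^2\cap H^1_0(\Om'))\cap H^1(0,\tau;L^2(\Om'))$,
\begin{equation}\label{heat}
\|v(\cdot,0)\|_{L^2(\Om')}\le e^{C/\tau}\Bigl(\|v\|_{L^2((\Om'\setminus\Om)\times(0,\tau))}+\|v_t+\Delta v\|_{L^2(\Om'\times(0,\tau))}\Bigr).
\end{equation}

\begin{lemma}\label{Lobs}
Let $\ph^0\in\Hv_R$ and $\ph=e^{tA}\ph^0$. Let $\pi$ be the pressure, so that $\nabla\pi=\ph_t+\Delta\ph$, and set $E=\av\cdot\ph-\Gv\cdot\nabla\pi$. With $L^2$ norms in space and time on the right, we have:
\begin{enumerate}
\item[(i)] $\|\ph^0\|\le e^{CR}\bigl(\|\xi_0^RE\|_{L^2}+\|\xi_0^R\,\bv\cdot\ph\|_{L^2}\bigr)$.
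\item[(ii)] If $\ph^0$ is symmetric, then $\|\ph^0\|\le e^{CR}\|\xi_0^RE\|_{L^2}$.
\item[(iii)] If $(\psi,\zeta)$ takes values in $S_R\times S_R$ and solves
\[
-\psi_t-\Delta\psi=g_1\psi+g_2\zeta,\qquad-\zeta_t-\Delta\zeta=l_1\psi+l_2\zeta,
\]
then $\|(\psi,\zeta)(\cdot,0)\|\le e^{CR}\|\xi_0^R\psi\|_{L^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case, we normalize the left-hand side to be $1$ and we call $\varepsilon$ the quantity that multiplies $e^{CR}$. We may assume that $\varepsilon\le1$. Let us call \emph{small} any quantity bounded by $e^{CR}\varepsilon^\alpha$, with $C$ and $\alpha>0$ independent of $R$ and of the solution. It suffices to show that the left-hand side is small.

By Lemma \ref{Lext} and the spectral expansion, $\ph$, $\psi$ and $\zeta$ are holomorphic functions of $(\xv,s)=(\xv,Rt)$, bounded by $e^{CR}$ for complex $|\xv|<3$, $|s|<3$. Consider any fixed linear differential expression in these functions, with polynomial coefficients. By \eqref{prop}, if it is small in $L^2$ of a fixed open set of points $(\xv,s)$, then it is uniformly small in $\overline\Om\times[0,1/R]$, together with its derivatives up to any fixed order. The same is true at $t=0$, in the variable $\xv$ alone. We will use this principle a fixed finite number of times.

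In (iii), $\psi$ is small. Hence so is $g_2\zeta=-(\partial_t+\Delta+g_1)\psi$, and we are done.

In (i) and (ii), $E$ is small. As $\pi$ is harmonic, $\Delta E=|\av|\Delta\varphi_3$. Since $\varphi_3=0$ on $\partial\Om$, we see that $\varphi_3$ is small.

In (i), $\bv\cdot\ph$ is also small and $b_1\ne0$, so $\varphi_1$ is small. Then $\partial_2\varphi_2=-\partial_1\varphi_1-\partial_3\varphi_3$ is small. By the boundary condition, $\varphi_2$ is small.

The proof of (ii) has three steps.

$\bullet$ \emph{The pressure.} The functions $\partial_3\pi=(\partial_t+\Delta)\varphi_3$ and $\Gv\cdot\nabla\pi=|\av|\varphi_3-E$ are small. Since $G_1\ne0$, $\partial_1\pi$ is small, and so is $\partial_2^2\pi=-\partial_1^2\pi-\partial_3^2\pi$. The function $\partial_2\pi$ is odd in $x_2$, so it vanishes on $\Pi$. Integrating in $x_2$, we conclude that $\nabla\pi$ is small.

$\bullet$ \emph{The radial component.} Let $P=\xv\cdot\ph$. Since $\nabla\cdot\ph=0$, we have $P_t+\Delta P=\xv\cdot\nabla\pi$. On $\partial\Om$ we have $P=0$ and $\partial_rP=\xv\cdot\partial_r\ph=\nabla\cdot\ph=0$. Therefore \eqref{heat}, with $\tau=1/R$, applies to the extension of $P$ by zero. It shows that $P(\cdot,0)$ is small.

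$\bullet$ \emph{The angular component.} We work at $t=0$. The function $\widetilde P=x_1\varphi_1+x_2\varphi_2=P-x_3\varphi_3$ is small. If $W=x_1\varphi_2-x_2\varphi_1$, incompressibility gives
\[
(x_1\partial_2-x_2\partial_1)W=-(x_1\partial_1+x_2\partial_2)\widetilde P-(x_1^2+x_2^2)\,\partial_3\varphi_3 .
\]
So the derivative of $W$ with respect to the angle around the $x_3$-axis is small. Every circle around this axis meets $\Pi$, and $W=0$ on $\Pi$ because $W$ is odd in $x_2$. Hence $W$ is small. Finally,
\[
(x_1^2+x_2^2)(\varphi_1^2+\varphi_2^2)=\widetilde P^2+W^2 .
\]
Thus $\ph^0$ is small in a ball away from the axis, and therefore in $\Om$.
\end{proof}

We now write \eqref{sys} in the form
\[
X'=\Ac X+\Nc(X)+(0,w,0),
\]
where
\[
\Ac(\uv,\theta,c)=\bigl(-A\uv+\Pb(\Gv\theta+\Lv c),\ \Delta\theta+g_1\theta+l_1c,\ \Delta c+g_2\theta+l_2c\bigr).
\]
This is a bounded perturbation of a negative self-adjoint operator with form domain $\Xc$. So, on time intervals of length at most $1$, the solutions to $X'=\Ac X+Y$ satisfy
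\begin{equation}\label{lin}
\|X\|_\Yc\le C\bigl(\|X(0)\|_\Xc+\|Y\|_{L^2}\bigr),\qquad\text{and}\qquad\|e^{t\Ac}\|_{\mathcal L(\Xc',\Xc)}\le C/t .
\end{equation}
For a scalar function $\mu$, we put $\Kc\mu=(\Pb(\Kv\mu),k_1\mu,k_2\mu)$.

The following observation will be used twice. Given $\sigma,\mu\in C_c^\infty(B\times(0,1/R))$, set
\begin{equation}\label{param}
\begin{gathered}
\theta=(\partial_t-\Delta-l_2)\sigma-\frac{k_2}{g_2}\mu,\qquad c=g_2\sigma,\\
w=(\partial_t-\Delta-g_1)\theta-l_1c-k_1\mu .
\end{gathered}
\end{equation}
These functions are supported in $B\times(0,1/R)$. They satisfy the two scalar equations of the system
\begin{equation}\label{relax}
X'=\Ac X+(0,w,0)+\Kc\mu ,
\end{equation}
and the force in its Stokes equation is
\begin{equation}\label{force}
\Gv\theta+\Lv c+\Kv\mu=\Bc\sigma+\bv\mu,\qquad\text{where}\quad\Bc\sigma=\Gv(\partial_t-\Delta)\sigma+\av\sigma .
\end{equation}

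The next step is to control \eqref{relax} with a function $\mu$ that is a square.

\begin{proposition}\label{P2}
There exists $C_1\ge2$ with the following property. Let $R\ge C_1$, $\tau=C_1/R$ and $\|X_0\|_\Xc=1$. Then there exist $w^*,\nu\in C_c^\infty(B\times(0,1/R))$, with $\|w^*\|_{L^\infty}+\|\nu\|_{C^8}\le e^{CR}$, such that the solution to \eqref{relax} with $w=w^*$, $\mu=\nu^2$ and $X(0)=X_0$ satisfies
\[
\|X(\tau)\|_\Xc\le\tfrac12e^{-R}.
\]
\end{proposition}

\begin{proof}
Put $\tau'=\tau-1/R\in[1/R,1]$. The constants $C$ in this proof do not depend on $C_1$.

\emph{Step 1: the scalar equations.} By Lemma \ref{Lobs}(iii) and the Lax--Milgram lemma in $S_R\times S_R$, there is a control $w^I=(\xi_0^R)^2\widehat\psi$ that cancels the projection of $(\theta,c)(\cdot,1/R)$ onto $S_R\times S_R$. Here $(\widehat\psi,\widehat\zeta)$ is a solution as in that lemma, with initial norm at most $e^{CR}$. By Lemma \ref{Lext}, $\|w^I\|_{L^\infty}\le e^{CR}$.

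Let $X^I=(\uv^I,\theta^I,c^I)$ solve \eqref{relax} with $w=w^I$, $\mu=0$ and $X^I(0)=X_0$. The force $\mathbf f=\Gv\theta^I+\Lv c^I$ satisfies
\[
\|\mathbf f(t)\|+\|(\theta^I,c^I)(t)\|\le e^{CR-R^2t}\qquad\text{for }0\le t\le1 .
\]
By Duhamel's formula, $\|(1-\Pb_R)\uv^I(\tau')\|\le e^{CR-R^2\tau'}$. Also, $\Pb_R\uv^I(\tau')=e^{-(\tau'-1/R)A}\vv^I$, where
\[
\vv^I=e^{-A/R}\,\Pb_R\uv^I(0)+\int_0^{\tau'}e^{(t-1/R)A}\,\Pb_R\mathbf f(t)\,dt .
\]
The growth of $e^{tA}$ on $\Hv_R$ is compensated by the decay of $\mathbf f$, so $\|\vv^I\|\le e^{CR}$.

\emph{Step 2: the fluid, without sign constraint.} Let $\uv$ solve the Stokes system with zero initial data and force \eqref{force}. In the notation of Lemma \ref{Lobs},
\[
\int_\Om\uv(1/R)\cdot\ph(1/R)=\iint\bigl(\sigma E+\mu\,\bv\cdot\ph\bigr).
\]
Let $\vv\in\Hv_R$ be given. By Lemma \ref{Lobs}(i) and the Lax--Milgram lemma, there exists $\widehat\ph^0\in\Hv_R$, with $\|\widehat\ph^0\|\le e^{CR}\|\vv\|$, such that
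\[
\sigma=(\xi_0^R)^2\widehat E,\qquad\mu=(\xi_0^R)^2\,\bv\cdot\widehat\ph
\]
give $\Pb_R\uv(1/R)=\vv$. Their $C^8$ norms are at most $e^{CR}\|\vv\|$. We call $(\sigma_1,\mu_1)$ the pair obtained for $\vv=-\vv^I$.

If $\vv$ is symmetric, the same can be done with $\mu=0$. Indeed, we use Lemma \ref{Lobs}(ii) in the symmetric part of $\Hv_R$. The resulting $\sigma$ is even in $x_2$, so $\Bc\sigma$ and $\uv$ are symmetric and no other mode is excited.

\emph{Step 3: the sign constraint.} Let
\[
\Lambda=1+\|\mu_1\|_{L^\infty},\qquad\nu=\xi_1^R\,(\Lambda+\mu_1)^{1/2}.
\]
Then $\|\nu\|_{C^8}\le e^{CR}$ and $\nu^2=\mu_1+\Lambda(\xi_1^R)^2$. The additional force $\Lambda(\xi_1^R)^2\bv$ is symmetric, because $\bv\in\Pi$. By Step 2, its contribution to $\Pb_R\uv(1/R)$ is cancelled by a force $\Bc\sigma_2$, with $\|\sigma_2\|_{C^8}\le e^{CR}$.

We use \eqref{param} with $\sigma=\sigma_1+\sigma_2$ and $\mu=\nu^2$. This gives a control $w^{II}$ and a solution $X^{II}$ to \eqref{relax} with $X^{II}(0)=0$. Its scalar components vanish for $t\ge1/R$. Its velocity satisfies $\Pb_R\uv^{II}(1/R)=-\vv^I$ and $\|\uv^{II}(1/R)\|\le e^{CR}$.

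Take $w^*=w^I+w^{II}$ and $X=X^I+X^{II}$. At time $\tau'$ the low modes of the velocity cancel, and $\|X(\tau')\|\le e^{CR-R^2\tau'}$. By \eqref{lin}, $\|X(\tau)\|_\Xc\le e^{CR-C_1R}$. It remains to choose $C_1$ large.
\end{proof}

We can now return to the nonlinear system.

\begin{proposition}\label{P3}
There exists $C_0\ge C_1$ such that, if $R\ge C_0$ and $\delta:=\|X_0\|_\Xc\le e^{-C_0R}$, then \eqref{sys} has a control and a solution on $(0,\tau)$, $\tau=C_1/R$, with
\[
\|w\|_{L^\infty}+\|X\|_\Yc\le e^{C_0R}\delta^{1/2},\qquad\|X(\tau)\|_\Xc\le e^{-R}\delta .
\]
\end{proposition}

\begin{proof}
We may assume that $\delta>0$. Let $w^*$ and $\nu$ be given by Proposition \ref{P2} for the state $X_0/\delta$. For $n\ge1$, we define
\[
\phi=-2n^{-6}\,\nu\cos(nx_1),\qquad\sigma=\Delta(\partial_t-\Delta)\phi,
\]
\[
\uv^n=\bigl(\Gv\Delta-\nabla(\Gv\cdot\nabla)\bigr)(\partial_t-\Delta)\phi+\bigl(\av\Delta-\nabla(\av\cdot\nabla)\bigr)\phi .
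\]
Let $\theta^n$, $c^n$ and $w^n$ be given by \eqref{param} with this $\sigma$ and $\mu=0$. The field $\uv^n$ is divergence-free, and $(\partial_t-\Delta)\uv^n-\Bc\sigma$ is a gradient. Hence $X^n=(\uv^n,\theta^n,c^n)$ is an exact solution to
\[
(X^n)'=\Ac X^n+(0,w^n,0),
\]
with compact support in $B\times(0,1/R)$. By Leibniz's rule,
\begin{gather*}
|\theta^n-2\nu\cos(nx_1)|+|\nabla\uv^n|+|\nabla c^n|\le e^{CR}n^{-1},\qquad|\uv^n|+|c^n|\le e^{CR}n^{-2},\\
|\nabla\theta^n|\le e^{CR}n,\qquad\|w^n\|_{L^\infty}+\|X^n\|_\Yc\le e^{CR}n^2 .
\end{gather*}

Let $\Nc_2$ be the quadratic part of $\Nc$. It consists of the convection terms and the second-order Taylor terms of $\Fv$, $f_1$ and $f_2$. By the previous bounds, all the terms of $\Nc_2(X^n)$ except $\frac12\Kc((\theta^n)^2)$ have $L^2(\Om)$ norm at most $e^{CR}/n$. Moreover,
\[
\tfrac12\bigl(2\nu\cos(nx_1)\bigr)^2=\nu^2+\nu^2\cos(2nx_1),
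\]
and the last term has $H^{-1}(\Om)$ norm at most $e^{CR}/n$. Therefore,
\begin{equation}\label{avg}
\|\Nc_2(X^n)-\Kc(\nu^2)\|_{L^\infty(0,\tau;\Xc')}\le e^{CR}/n .
\end{equation}

Let $Z$ be the solution to
\[
Z'=\Ac Z+(0,w^*,0)+\Nc_2(X^n),\qquad Z(0)=X_0/\delta .
\]
The difference in \eqref{avg} vanishes for $t\ge1/R$, and $\tau\ge2/R$. So Proposition \ref{P2} and \eqref{lin} give $\|Z(\tau)\|_\Xc\le\frac12e^{-R}+e^{CR}/n$. We fix $n=e^{C_2R}$, with $C_2$ large enough to have
\[
\|Z(\tau)\|_\Xc\le\tfrac34e^{-R}.
\]
With this choice, $\|w^n\|_{L^\infty}+\|X^n\|_\Yc\le e^{CR}$.

The control is
\[
w=\delta^{1/2}w^n+\delta w^* .
\]
By \eqref{hyp} and the embeddings $H^1\subset L^6$ and $H^2\subset L^\infty$, we have
\begin{gather*}
\|\Nc(X)-\Nc(\widetilde X)\|_{L^2}+\|\Nc_2(X)-\Nc_2(\widetilde X)\|_{L^2}\le C\bigl(\|X\|_\Yc+\|\widetilde X\|_\Yc\bigr)\|X-\widetilde X\|_\Yc,\\
\|\Nc(X)-\Nc_2(X)\|_{L^2}\le C\|X\|_\Yc^3 .
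\end{gather*}
If $C_0$ is large, the contraction principle provides a solution $X$ to \eqref{sys} with $\|X\|_\Yc\le e^{CR}\delta^{1/2}$.

The function $X-\delta^{1/2}X^n$ solves the linear system with initial state $X_0$ and source $(0,\delta w^*,0)+\Nc(X)$. Its norm in $\Yc$ is thus at most $e^{CR}\delta$. In turn, $X-\delta^{1/2}X^n-\delta Z$ has zero initial state and source $\Nc(X)-\Nc_2(\delta^{1/2}X^n)$. Its norm in $\Yc$ is thus at most $e^{CR}\delta^{3/2}$. As $X^n(\tau)=0$, we conclude that
\[
\|X(\tau)\|_\Xc\le\tfrac34e^{-R}\delta+e^{CR}\delta^{3/2}\le e^{-R}\delta ,
\]
provided that $C_0$ is large enough.
\end{proof}

Let us finish the proof of (b). Given $T\le1$, set
\[
R_0=\frac{C_0(4C_0+1)}T,\qquad R_{i+1}=\Bigl(1+\frac1{4C_0}\Bigr)R_i .
\]
Then $\sum_iC_1/R_i\le T$ and $R_0+\dots+R_{i-1}=4C_0(R_i-R_0)$. Assume that $\delta=\|X_0\|_\Xc\le e^{-4C_0R_0}$. We apply Proposition \ref{P3} on consecutive intervals, with $R=R_0,R_1,\dots$ By induction, the state at the beginning of step $i$ has norm at most
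\[
\delta\,e^{-4C_0(R_i-R_0)}\le e^{-C_0R_i},
\]
so the construction can be continued. In step $i$, we have
\[
\|w\|_{L^\infty}+\|X\|_\Yc\le e^{C_0(2R_0-R_i)}\delta^{1/2}.
\]
These bounds are summable and do not exceed $e^{C_0R_0}\delta^{1/2}$. The concatenation is therefore a strong solution which reaches zero no later than $T$. We extend it, and the control, by zero. The proof of Theorem \ref{T2} is complete.

\section{Proof of Theorem \ref{T3}}\label{S5}

We follow the proof of Proposition \ref{P1}, with $q(\theta)$ in place of $\theta^2$. The function $q$ is convex and even, $q'=\tanh$, and
\begin{equation}\label{q}
|q'|\le1,\qquad(q')^2\le2q,\qquad sq'(s)\ge q(s)\ge C^{-1}\min(s^2,|s|).
\end{equation}
In this section, the constants depend on $T$ and $\Oc$, but not on $\eta$, $M$, $\delta$ or $w$. We assume that $\delta\le\eta\le1$.

We use the invisible state
\[
\ph=e^{\lambda t}j(|\xv|)\,(0,x_3,-x_2),\qquad\zeta=-\eta\varphi_3=\eta\,e^{\lambda t}j(|\xv|)\,x_2
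\]
and we take $\ph_0=\ph(\cdot,0)$. Choose $U=\overline\Om\cap\{x_2>r_1\}$, with $r_1>0$ so small that $\overline\Oc\subset U$. Then $\zeta\ge\eta(\kappa\om-C\rho)$ in $Q$, for some $\kappa>0$. The terms with $\tanh\theta-\theta$ cancel in \eqref{ident}, which gives
\begin{equation}\label{I3}
I(T)\ge\delta\|\ph_0\|^2+\eta\kappa J-C\eta\iint_Q\rho\,q(\theta)-C\iint_Q\bigl(|\yv|^2+\eta|c||\yv|\bigr),
\end{equation}
where now
\[
J=\iint_Q\om\,q(\theta).
\]

$\bullet$ \emph{The velocity is small for every control.} We have $|\Fv|\le2\eta$. We regard $\Fv(\theta,c)$ as a given force and argue as in \cite{FK}. Since $D(A^{7/8})\subset L^\infty\cap\Vv$ and $\|A^{7/8}e^{-tA}\|\le Ct^{-7/8}$, the contraction principle gives, for small $\eta$, a solution to the Navier--Stokes system of norm at most $C\eta$ in $C^0([0,T];D(A^{7/8}))$. By uniqueness of strong solutions, it coincides with $\yv$. Hence, for small $\eta$,
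\[
|\yv|\le C\eta\le1\quad\text{in }Q .
\]
In view of \eqref{weights}, it follows that
\[
\Delta\om+\yv\cdot\nabla\om\le-4,\qquad\Delta\rho+\yv\cdot\nabla\rho\le C\om .
\]

$\bullet$ \emph{The temperature away from $\Oc$.} We multiply its equation by $\rho q'(\theta)$ and use \eqref{q}:
\[
\frac d{dt}\int_\Om\rho\,q(\theta)\le C\int_\Om\om\,q(\theta)-M\int_\Om\rho\,q(\theta).
\]
Therefore $\iint_Q\rho\,q(\theta)\le CJ/M$.

$\bullet$ \emph{The concentration.} By \eqref{q}, $|q'(c)f_2|\le q(c)+2q(\theta)$. We multiply the equation for $c$ by $\om q'(c)$:
\[
\frac d{dt}\int_\Om\om\,q(c)\le-4\int_\Om q(c)+\int_\Om\om\,q(c)+2\int_\Om\om\,q(\theta).
\]
Since $\om\le1$, this gives $\iint_Qq(c)\le J$.

$\bullet$ \emph{The convection terms.} We have $|\Fv|^2\le2\eta^2(q(\theta)+q(c))$. The energy estimate and \eqref{hardy} yield
\[
\iint_Q|\yv|^2\le C(\delta^2+\eta^2J).
\]
Moreover, $\eta|c||\yv|\le C(\eta^2q(c)+|\yv|^2)$. This follows from Young's inequality where $|c|\le1$, and from $|\yv|\le C\eta$ where $|c|\ge1$.

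Inserting these estimates in \eqref{I3}, we find
\[
I(T)\ge\delta\|\ph_0\|^2-C\delta^2+\eta\Bigl(\kappa-\frac CM-C\eta\Bigr)J .
\]
The last term is non-negative if $M$ is large and $\eta$ is small. Then $I(T)\ge\frac12\delta\|\ph_0\|^2$ for small $\delta$, and Theorem \ref{T3} follows.

\section{Final comments and questions}\label{S6}

\subsection{The minimal number of controls}\label{S61}

Let us put controls $w_11_\Oc$ and $w_21_\Oc$ in the equations for $\theta$ and $c$. The positive part of the next statement is essentially known \cite[Section 6.4]{FCS}. We include a proof because our reaction terms are more general.

\begin{proposition}
Assume \eqref{hyp} and \eqref{rank}. With two independent controls $w_1$ and $w_2$, the system is STLNC for every $\Oc$.

Assume in addition that $\overline\Oc\subset\Om$ and that the Hessian of $(\Gv\times\Lv)\cdot\Fv$ at the origin is definite. Then there is no $(\gamma_1,\gamma_2)\in\R^2\setminus\{0\}$ for which it is STLNC with controls of the form $(w_1,w_2)=(\gamma_1w,\gamma_2w)$.
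\end{proposition}

\begin{proof}
Let $B\subset\subset\Oc$ be any ball. With two controls, any pair $(\theta,c)$ of test functions in $B\times(0,1/R)$ solves the linearized scalar equations, and it produces the force $\Gv\theta+\Lv c$. The arguments for Lemma \ref{Lobs}(i) and (iii) give the same inequalities with the observations $(\Gv\cdot\ph,\Lv\cdot\ph)$ and $(\psi,\zeta)$, without using \eqref{nondeg}. Steps 1 and 2 in the proof of Proposition \ref{P2} then give its conclusion with $\nu=0$ and a pair of controls $w^*$. In the nonlinear system, the control $\delta w^*$ produces an error of size at most $e^{CR}\delta^2$. Hence the conclusion of Proposition \ref{P3} holds, and the same iteration proves the first assertion.

For the second one, we make a linear change of the unknowns $(\theta,c)$ that takes $(\gamma_1,\gamma_2)$ as first basis vector. The two diffusivities are equal, so we obtain a system of the form \eqref{sys}, with the same plane $\Pi$. The new vector $\Kv$ is the second derivative of $\Fv$ in the direction $(\gamma_1,\gamma_2)$. It does not belong to $\Pi$, and Theorem \ref{T1} applies.
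\end{proof}

\subsection{Systems with more unknowns}\label{S62}

For generic data, additional solutes and distinct diffusivities do not remove the obstruction from one-sided control sets. Consider the setting of Section \ref{S2}, which for $m=2$ is the system of \cite[Section 6.3]{FCS} controlled only through the temperature.

\begin{proposition}
Assume \eqref{hyp} and that $\mathcal M=\lambda(D-\mathrm{Id})-l_2$ is invertible. Put
\[
\widetilde\av=\Gv+\Lv\mathcal M^{-1}g_2,\qquad\widetilde\bv=\Kv+\Lv\mathcal M^{-1}k_2 .
\]
If $\widetilde\av$ and $\widetilde\bv$ span a plane and $\overline\Oc$ lies strictly on one side of it, then the system has a drift.
\end{proposition}

\begin{proof}
Take $\ph$ as in \eqref{swirl}, with axis $\widetilde\av$, and $\zeta=(\mathcal M^{T})^{-1}\Lv^T\ph$. Then
\[
-\zeta_t-D\Delta\zeta=\lambda(D-\mathrm{Id})\zeta=\Lv^T\ph+l_2^T\zeta,\qquad\Gv\cdot\ph+g_2\cdot\zeta=\widetilde\av\cdot\ph=0 .
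\]
This is an invisible state, with $\beta=\pm e^{\lambda t}j(|\xv|)\,(\widetilde\bv\times\widetilde\av)\cdot\xv$. We conclude by Proposition \ref{P1}.
\end{proof}

The two algebraic conditions hold for an open dense set of Taylor coefficients. The geometric one holds for every sufficiently small control set around a point of $\overline\Om$ outside the plane.

\subsection{Some open questions}\label{S63}

We have not treated the case in which $\Kv\in\Pi$ and \eqref{nondeg} fails, nor the control sets that satisfy neither (a) nor (b) in Theorem \ref{T2}. In the situation of Theorem \ref{T1}, we do not know whether controllability is recovered in large time or with large controls.

All our results concern the rest state in a three-dimensional ball. The invisible states rely on its symmetry, and we make no claim for general domains or other trajectories. In particular, the questions in \cite[Sections 6.1 and 6.2]{FCS}, on dimension two and on two controls along non-zero trajectories, are not settled here.

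\section{Appendix}\label{S7}

This section contains the proof of Lemma \ref{Lext}.

\medskip
\noindent$\bullet$ {\sc Helmholtz solutions of bounded angular degree.}
Let $v\in L^2(\Om)$ satisfy $\Delta v+k^2v=0$, with $0\le k\le R$. Assume that its expansion $v=\sum v_\ell$ in spherical harmonics contains only degrees $\ell\le CR$. Then $v_\ell=P_\ell(\xv)\,h_\ell(k^2\xv\cdot\xv)$, where $P_\ell$ is a homogeneous harmonic polynomial of degree $\ell$ and
\[
h_\ell(s)=\sum_{n\ge0}\frac{(-s)^n}{\prod_{i=1}^n2i(2i+2\ell+1)} .
\]
The denominators are at least $(2n)!$, so $|h_\ell(s)|\le e^{\sqrt{|s|}}$. The function $r\mapsto h_\ell(k^2r^2)$ is thus bounded by $e^{2R}$ in the complex disc $|r|<2$, and it equals $1$ at $r=0$. By \eqref{prop}, its norm in $L^2(1/2,1)$ is at least $e^{-CR}$. Consequently,
\[
\|P_\ell\|_{L^2(\partial\Om)}\le2^{\ell+1}e^{CR}\|v_\ell\| .
\]
Poisson's formula bounds $|P_\ell|$ by $C\|P_\ell\|_{L^2(\partial\Om)}$ in a fixed complex neighbourhood of the origin. By homogeneity, $|P_\ell(\mathbf z)|\le C^{\ell+1}\|P_\ell\|_{L^2(\partial\Om)}$ for $|\mathbf z|\le3$. Summing over $\ell\le CR$, we get $|v(\mathbf z)|\le e^{CR}\|v\|$ for $|\mathbf z|\le3$.

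\medskip
\noindent$\bullet$ {\sc The angular degree of an eigenfunction.}
Let $\vv$ be a Stokes eigenfunction with eigenvalue $k^2\le R^2$. Put $Y_i=(\ev_i\times\xv)\cdot\nabla$ and $T_i\vv=\ev_i\times\vv$. The eigenspace is invariant under rotations, so $Y_i-T_i$ maps it into itself. As $\|\nabla\vv\|=k\|\vv\|$, the norm of this map is at most $R+1$. Since $Y_i$ and $T_i$ commute, the binomial formula gives
\[
\|Y_i^n\vv\|\le(R+2)^n\|\vv\|\qquad\forall n\ge0 .
\]
Let $\vv_\ell$ be the part of degree $\ell$ of the Cartesian components of $\vv$. The operator $Y_i$ is skew-adjoint and commutes with $\vv\mapsto\vv_\ell$. Letting $n\to\infty$, we see that $\vv_\ell$ lies in the spectral subspace where $|Y_i|\le R+2$. Hence
\[
\ell(\ell+1)\|\vv_\ell\|^2=\sum_{i=1}^3\|Y_i\vv_\ell\|^2\le3(R+2)^2\|\vv_\ell\|^2 ,
\]
and only degrees $\ell\le CR$ occur. The same argument, with $T_i=0$, applies to the eigenfunctions of the Dirichlet Laplacian.

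\medskip
\noindent$\bullet$ {\sc Conclusion.}
The first two steps give the desired bound for a Dirichlet eigenfunction. For a Stokes eigenfunction, the pressure is harmonic, so $\Delta(\Delta+k^2)\vv=\mathbf 0$. We write $\vv=\vv'+\vv''$ with $\vv'=-k^{-2}\Delta\vv$. Then $(\Delta+k^2)\vv'=\mathbf 0$ and $\Delta\vv''=\mathbf 0$. Both fields have angular degree at most $CR$. Both have norm at most $C\|\vv\|$, by the $H^2$ regularity of the Stokes problem. So the first step applies to each of their components.

Finally, the min-max principle and Weyl's bound for the Dirichlet Laplacian show that $S_R$ and $\Hv_R$ have dimension at most $CR^3$. Expanding in an orthonormal basis of eigenfunctions, we obtain the lemma.

\end{document}
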